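# Generalized Fiducial Intervals from Very Large Forests of Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Hannig and Lee weight the trees of a forest by generalized fiducial probabilities and read confidence intervals from the resulting mixture. In a large forest these weights favor trees that fit noise, and we ask whether the intervals survive. Suppose that the errors are Gaussian with known variance, the forest is built independently of them, and every tree is correctly specified. We prove that a fiducial limit for the regression function with nominal error $\alpha$ errs with probability at most $C\alpha\log^5(1/\alpha)$. The constant is large, but it does not depend on the number of trees, leaves, features or observations, and the power of $\alpha$ is optimal. The bound persists asymptotically with unknown variance and well separated misspecified trees, for $\exp\{o(\sqrt n)\}$ trees with $o(\sqrt n)$ leaves. For the noise level the answer is negative. With a fixed number of untied features and a tree-structured regression function, the fiducial distribution over all trees uses of order $\sqrt n$ leaves, and its upper limit for $\sigma$ undercovers. Any larger exponent in the size penalty restores the coverage.

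**Keywords:** confidence intervals, honesty, log-concavity, model averaging, random forests

## 1 Introduction

Tree ensembles are widely used to estimate $f$ in the regression model
$$Y_i=f(\boldsymbol X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $\boldsymbol X_i\in\mathbb R^p$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$. Inference for them often rests on honesty: the responses that fit the leaves of a tree play no part in choosing it (Wager and Athey, 2018).

Wu, Hannig and Lee (2019) derive a generalized fiducial probability for every regression tree, and restrict it to an honest forest for computation. They prove that it concentrates on the smallest true trees when the forest has $o(\sqrt{\log n/\log\log n})$ members. Coverage is studied by simulation.

Their probabilities are computed from all the responses, so a tree drawn from them is no longer honest. True trees are also far from unique, because every refinement of one is again true. Among many true trees of the same size, only noise determines the weights. Do the fiducial intervals remain reliable when the forest is very large, or consists of all trees?

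Existing theory does not answer this. Coverage of fiducial and Bayesian mixtures is usually obtained by showing that one model takes all the weight (Lai, Hannig and Lee, 2015; Castillo, Schmidt-Hieber and van der Vaart, 2015; Li and Lu, 2026). The intervals are also instances of the model-averaged tail area intervals of Turek and Fletcher (2012). Kabaila, Welsh and Abeysekera (2016) compute their coverage for two nested models, and Kabaila (2018) bounds their minimum coverage from above when submodels may be wrong.

Guarantees that allow any number $N$ of models pay a price that grows with $N$. The critical values of Berk et al. (2013) can be of order $\sqrt{\log N}$. The fiducial tail area resembles a harmonic mean of $p$-values, which under arbitrary dependence needs a correction of order $\log N$ (Vovk and Wang, 2020). For trees, Neufeld, Gao and Witten (2022) construct adjusted intervals for one selected tree, and Castillo and Ročková (2021) construct bands for dyadic Bayesian CART.

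In this paper we show that the unadjusted fiducial limits for $f(\boldsymbol x)$ have error of nominal order up to a logarithmic factor in $\alpha$, with no dependence on $N$. This holds for true trees chosen independently of the errors, with known variance. We know of no earlier bound of this order that is uniform in the number of models.

We also analyze the fiducial distribution over all trees, for fixed $p$ and tree-structured $f$. It is well known that a BIC-type penalty can overfit in a large model space (Chen and Chen, 2008). We find the exact order of the overfitting, and show that the penalty exponent of Wu, Hannig and Lee is the largest for which the limits for $\sigma$ fail.

Section 2 defines the fiducial distribution. Section 3 gives the finite sample bound, and Section 4 the asymptotic results. Section 5 concludes, and the proofs are in the appendix.

## 2 Generalized Fiducial Inference for a Forest

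We condition on the design and fix a point $\boldsymbol x$. A forest $\mathcal T$ is a finite collection of trees in which every leaf contains a design point. For a tree $T$, let $l(T)$ be its number of leaves and $\boldsymbol H_T$ the projection that averages within leaves. Put $\mathrm{SSE}_T=\|\boldsymbol Y-\boldsymbol H_T\boldsymbol Y\|^2$. The leaf containing $\boldsymbol x$ has $n_T$ observations, with mean response $\hat\mu_T$. We call $T$ *true* if $f$, restricted to the design points and $\boldsymbol x$, is constant on each leaf.

Applying the recipe of Hannig et al. (2016), Wu, Hannig and Lee obtain
$$r(T)=\frac{R(T)}{\sum_{T'\in\mathcal T}R(T')},\qquad 
R(T)=\frac{\Gamma\big(\frac{n-l(T)-1}{2}\big)\,n^{-l(T)/2}}{\mathrm{SSE}_T^{\{n-l(T)\}/2-1}\,\pi^{\{n-l(T)\}/2}}. \tag{1}$$
A fiducial draw consists of $T\sim r$, followed by
$$\tilde\sigma^2=\mathrm{SSE}_T/\chi^2_{n-l(T)},\qquad \tilde f(\boldsymbol x)\sim N(\hat\mu_T,\tilde\sigma^2/n_T). \tag{2}$$
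We write $\Pi$ for its law given the data. The *lower and upper limits of nominal error $\alpha$* are the $\alpha$ and $1-\alpha$ quantiles under $\Pi$.

When $\sigma$ is known, the same recipe gives $\tilde f(\boldsymbol x)$ the distribution function
$$F(t)=\sum_{T\in\mathcal T}w_T\,\Phi\Big(\frac{t-\hat\mu_T}{\sigma/\sqrt{n_T}}\Big),\qquad w_T\propto c_T\exp\Big(-\frac{\mathrm{SSE}_T}{2\sigma^2}\Big), \tag{3}$$
with $c_T=(2\pi\sigma^2/n)^{l(T)/2}$.

Our setting differs from Algorithm 1 of Wu, Hannig and Lee in two ways.

First, (2) uses the leaf distribution implied by their fiducial density. Their algorithm perturbs a subsample mean by $\tilde\sigma z$ with $z\sim N(0,1)$, which gives intervals that do not shrink as the leaves grow.

Second, our forests are nonrandom. By conditioning, this covers forests grown on a separate sample or from the features alone. It does not cover trees grown on subsamples of the responses that enter (1).

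## 3 Finite Sample Properties

An example shows that the weights can destroy honesty. Let $f=0$, let $\boldsymbol X_i$ be the $i$-th coordinate vector of $\mathbb R^n$, and let $\boldsymbol x=(1,\dots,1)$. Tree $j$ splits feature $j$ at $1/2$. All $n$ trees are true, and
$$\hat\mu_j=Y_j,\qquad w_j\propto\exp\Big\{\frac{n(Y_j-\bar Y)^2}{2(n-1)\sigma^2}\Big\}.$$

The heaviest tree is off by about $\sqrt{2\log n}$ standard errors. For fixed $z$, the unnormalized weights with $|Y_j|\le z\sigma$ sum to $O_p(n)$. The full sum is of larger order, because $E\exp(Y_1^2/2\sigma^2)=\infty$. Thus the usual interval from a single tree drawn with probabilities $w_j$ also has coverage tending to zero.

The quantiles of the mixture behave very differently.

**Theorem 3.1.** *Let $\mathcal T$ be a nonrandom forest of true trees, and let the $c_T$ in (3) be any positive constants. Suppose $\boldsymbol\epsilon\sim N(0,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2\boldsymbol I$. Then for $0<\alpha\le1/2$,*
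$$P\{F^{-1}(\alpha)\ge f(\boldsymbol x)\}=P\{F^{-1}(1-\alpha)\le f(\boldsymbol x)\}\le C\alpha\log^5(1/\alpha), \tag{4}$$
*where $C=10^7$.*

For one tree and $\Sigma=\sigma^2\boldsymbol I$ the error equals $\alpha$, so the power of $\alpha$ cannot be improved. On the normal scale, (4) says that as $z\to\infty$ a nominal critical value $z+O(z^{-1}\log z)$ guarantees error at most $\Phi(-z)$ for all such forests at once. The constant is not optimized. The right side of (4) exceeds one unless $\alpha<10^{-14}$, so the theorem describes the order of the error and does not certify a 95% interval.

Misspecified trees matter only through their total weight. In any nonrandom forest, $F\ge\beta F_0$ whenever the true trees have weight at least $\beta$, where $F_0$ is (3) for the true trees alone. The same holds for $1-F$ and $1-F_0$. Errors on that event therefore obey (4) with $\alpha/\beta$ in place of $\alpha$, provided $\alpha\le\beta/2$.

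The proof uses only that each model is a linear subspace containing the true mean, on which the target is a nonzero linear functional taking the correct value. Hence (4) also holds for AIC- or BIC-weighted tail area intervals over any number of such regression models with known variance.

## 4 Asymptotic Properties

### 4.1 Limits for the Regression Function

We now return to (1) and (2). Put $N=|\mathcal T|$, $L=\max_{T\in\mathcal T}l(T)$ and $\Delta_T=\|\boldsymbol f-\boldsymbol H_T\boldsymbol f\|^2$, where $\boldsymbol f=E\boldsymbol Y$. The design, $p$, $f$, $\boldsymbol x$ and $\mathcal T$ may change with $n$, subject to three conditions.

A1) The errors are independent $N(0,\sigma^2)$ with $\sigma$ fixed. The forest is nonrandom and contains a true tree.

A2) $L+\log N=o(\sqrt n)$.

A3) $\Delta_T/(L\log n+\log N)\to\infty$, uniformly over the trees in $\mathcal T$ that are not true.

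**Theorem 4.1.** *Under A1–A3, for fixed $0<\alpha<1/2$, each of the two limits for $f(\boldsymbol x)$ of nominal error $\alpha$ errs with probability at most $C\alpha\log^5(1/\alpha)+o(1)$.*

The weights need not concentrate on one tree, or on the smallest true trees.

### 4.2 The Complete Forest and the Noise Level

The *complete forest* consists of all trees with at most $n-2$ leaves. A tree is specified by choosing at each internal node a feature and a division of the node's points, ordered by that feature, into two nonempty consecutive groups. We replace the penalty $n^{-l(T)/2}$ in (1) by $n^{-\kappa l(T)}$, so that $\kappa=1/2$ is the original choice.

A4) The errors are independent $N(0,\sigma^2)$, and $p$ and $\sigma$ are fixed. No feature has ties among the design points.

A5) The function $f$ is bounded uniformly in $n$ and is constant on the leaves of a tree $T_0$. This tree has a fixed number of leaves, each holding at least a fixed positive fraction of the design points.

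**Theorem 4.2.** *Let $\mathcal T$ be the complete forest, assume A4 and A5, and fix $0<\alpha<1/2$.*

*(a) If $\kappa=1/2$, there are constants $0<c_1<c_2$ such that*
$$\Pi\{c_1\sqrt n\le l(T)\le c_2\sqrt n\}\to_p1.$$
*Moreover, for an absolute constant $c_0>0$, the upper limit $\bar\sigma$ of nominal error $\alpha$ satisfies*
$$\liminf_{n\to\infty}P(\bar\sigma<\sigma)\ge\Phi\{\Phi^{-1}(\alpha)+c_0\,p\,\sigma\}>\alpha. \tag{5}$$

*(b) If $\kappa>1/2$, the error probability of each limit for $\sigma$ tends to $\alpha$.*

The factor $\sigma$ in (5) appears because (1) is not invariant under rescaling of the response. Recording the responses in a small enough unit makes the limiting coverage for $\sigma$ arbitrarily small.

## 5 Conclusion

Fiducial weights can remove the honesty of the individual trees. Nevertheless, for a nonrandom forest of true trees and known variance, the limits for $f(\boldsymbol x)$ keep their nominal order of error up to logarithms, however large the forest. The limits for $\sigma$ fail on the complete forest, and any increase of the penalty exponent repairs them. We do not know whether the right side of (4) can be replaced by $\alpha$, or by a constant multiple of it.

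## A Technical Details

### A.1 Proof of Theorem 3.1

We use the theorem of Prékopa (1973): integrating a jointly log-concave function over some of its variables gives a log-concave function of the others. If the result is even, it is largest at the origin, as in the inequality of Anderson (1955). We also use that sums, integrals and maxima of log-convex functions are log-convex.

The aim is to bound the expected reciprocal of the fiducial mass just to the left of the truth. This mass is only approximately an even function of the noise. We show that every subforest contains one tree for which the approximation is good enough. Removing such trees one at a time produces a telescoping sum.

Let $y=\boldsymbol\epsilon/\sigma$, with density $\phi$. Let $u_T$ be the indicator vector of the leaf containing $\boldsymbol x$, scaled to unit length. Define
$$S_T=c_Te^{\|\boldsymbol H_Ty\|^2/2},\qquad S=\sum_TS_T.$$
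Since all trees are true,
$$U:=F\{f(\boldsymbol x)\}=\frac1S\sum_TS_T\,\Phi(-u_T'y).$$
Replacing $y$ by $-y$ turns $U$ into $1-U$. It therefore suffices to bound $P(U\le\alpha)$.

Put $k=\log(1/\alpha)$. For $\log2\le k\le30$ the right side of (4) exceeds one, so assume $k\ge30$. Set
$$\delta=10^{-3}k^{-4},\qquad \eta=e^{10k\delta}.$$

Let $\varphi$ be the standard normal density. For scales $b_T>0$ to be chosen, define
$$M_T(s,y)=S_T(y)\,b_T\,\varphi(b_Ts-u_T'y).$$
Whatever the scales,
$$\int M_T\,ds=S_T,\qquad \sum_T\int_{-\infty}^0M_T\,ds=US.$$
Three properties will be used.

- $M_T(s,\cdot)$ is log-convex, because $\boldsymbol H_T\succeq u_Tu_T'$.
- $\phi(y)M_T(s,y)$ is jointly log-concave, because $\Sigma\preceq\sigma^2\boldsymbol I$.
- $M_T(-s,-y)=M_T(s,y)$.

Call a function $Q(y)$ *admissible* if it is log-convex and $e^{-k}S\le Q\le e^kS$. For such $Q$, write
$$\psi_T(s;Q)=E\{M_T(s,y)/Q(y)\}.$$
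This is finite, positive and log-concave in $s$. If $Q$ is even, it is even and maximal at $s=0$.

The function $\psi_T(\cdot\,;S)$ is integrable, and changing $b_T$ rescales its argument. We can therefore choose each $b_T$ so that
$$\psi_T(1;S)=e^{-3k}\psi_T(0;S). \tag{6}$$

**Lemma A.1.** *Let $Q$ be admissible and $\psi=\psi_T(\cdot\,;Q)$. Then $\psi$ attains its maximum in $[-1,1]$, $\int\psi\le3\max\psi$, and $\log\psi$ is $10k$-Lipschitz on $[-1/2,1/2]$.*

*Proof.* The ratio $\psi/\psi_T(\cdot\,;S)$ lies in $[e^{-k},e^k]$. By (6), $\psi(\pm1)\le e^{-k}\psi(0)$. Log-concavity then gives $\psi(s)\le e^{-k|s|}\psi(0)$ for $|s|\ge1$, which proves the first two claims. On $[-1,1]$ the concave function $\log\psi$ has oscillation at most $5k$, which proves the third. $\square$

Write $G^\vee(y)=G(-y)$. For a subforest $\mathcal G\subset\mathcal T$, define
$$B_T=\frac1\delta\int_{-\delta}^0M_T\,ds,\qquad B_{\mathcal G}=\sum_{T\in\mathcal G}B_T,\qquad Q_{\mathcal G}=B_{\mathcal G}+e^{-k}S.$$
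Since $B_{\mathcal G}\le S/\delta$, the function $Q_{\mathcal G}$ is admissible. Also $B_T^\vee=\delta^{-1}\int_0^\delta M_T\,ds$. For every admissible $Q$, Lemma A.1 gives
$$\eta^{-1}\psi_T(0;Q)\le E\frac{B_T}{Q}\le\eta\,\psi_T(0;Q),\qquad E\frac{B_T^\vee}{Q}\le\eta\,E\frac{B_T}{Q}. \tag{7}$$

**Lemma A.2.** *Every nonempty $\mathcal G\subset\mathcal T$ contains a tree $T$ such that*
$$\max_s\psi_T(s;Q_{\mathcal G})\le2e^6\,\psi_T(0;Q_{\mathcal G}).$$

*Proof.* Suppose not. For each $T\in\mathcal G$, let $s_T\in[-1,1]$ be a maximizer. Put
$$h=\frac1{10k^2},\qquad I_T=\Big[\frac{s_T}{2k},\frac{s_T}{2k}+h\Big],\qquad D=\frac1h\sum_{T\in\mathcal G}\int_{I_T}M_T\,ds.$$
Abbreviate $B=B_{\mathcal G}$. For $t\ge0$ define
$$Q_t=Q_{\mathcal G}+e^{-t}\,\frac{D+D^\vee}{10k},\qquad \bar Q_t=\max(Q_t,Q_t^\vee).$$
We have $(D+D^\vee)/(10k)\le2kS$ and $\delta^{-1}+1+2k\le e^k$. Thus $Q_t$ and $\bar Q_t$ are admissible, and $Q_{2k}\le2Q_{\mathcal G}$. Set
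$$m=\sum_{T\in\mathcal G}\psi_T(0;Q_0),\qquad \bar m=\sum_{T\in\mathcal G}\psi_T(0;\bar Q_1).$$
We derive incompatible bounds on $E(D/Q_1)$.

**Step 1: a lower bound.** By assumption, for every $T\in\mathcal G$,
$$\psi_T(s_T;Q_{2k})\ge\tfrac12\psi_T(s_T;Q_{\mathcal G})\ge e^6\psi_T(0;Q_{\mathcal G})\ge e^6\psi_T(0;Q_0).$$
The function $Q_t(y)$ is jointly log-convex in $(t,y)$, so $\psi_T(s;Q_t)$ is jointly log-concave in $(s,t)$. Interpolating between $(0,0)$ and $(s_T,2k)$ gives
$$\psi_T\Big(\frac{s_T}{2k};Q_1\Big)\ge e^{3/k}\psi_T(0;Q_0).$$
By Lemma A.1, moving across $I_T$ loses at most a factor $e^{1/k}$. Averaging over $I_T$ and summing over $T$,
$$E(D/Q_1)\ge e^{2/k}m. \tag{8}$$

**Step 2: the even part.** Because $\bar Q_1$ is even, each $\psi_T(\cdot\,;\bar Q_1)$ is maximal at zero. Hence
$$E(D/\bar Q_1)=E(D^\vee/\bar Q_1)\le\bar m. \tag{9}$$
Since $B\le\bar Q_0$,
$$\frac B{\bar Q_1}-\frac B{\bar Q_0}=\frac B{\bar Q_0}\cdot\frac{\bar Q_0-\bar Q_1}{\bar Q_1}\le\frac{D+D^\vee}{10k\,\bar Q_1}.$$
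Take expectations and use (7), (9) and $\bar Q_0\ge Q_0$. This yields $\bar m/\eta\le\eta m+\bar m/(5k)$, and so
$$\bar m\le\Big(1+\frac1{2k}\Big)m. \tag{10}$$

**Step 3: the remainder.** Since $Q_1^\vee-Q_1=B^\vee-B$,
$$\frac1{Q_1}-\frac1{\bar Q_1}=\frac{(B^\vee-B)_+}{Q_1Q_1^\vee}.$$
Both $Q_1$ and $Q_1^\vee$ are at least $D/(10ek)$. By (9) and (10),
$$E\frac{D^2}{Q_1Q_1^\vee}\le10ek\,E\frac D{\bar Q_1}\le30km.$$
By the symmetry of $y$, then (7) and $Q_1\ge Q_0/e$,
$$\begin{aligned}
E\frac{(B^\vee-B)_+^2}{Q_1Q_1^\vee}
&=\frac12E\Big\{(B^\vee-B)\Big(\frac1{Q_1}-\frac1{Q_1^\vee}\Big)\Big\}=E\frac{B^\vee-B}{Q_1}\\
&\le(\eta-1)E\frac B{Q_1}\le(\eta-1)e\eta\,m\le30k\delta m.
\end{aligned}$$
The Cauchy–Schwarz inequality now gives
$$E(D/Q_1)-E(D/\bar Q_1)\le30k\sqrt\delta\,m\le m/k.$$
Together with (9) and (10), this shows $E(D/Q_1)\le\{1+3/(2k)\}m$, contradicting (8). $\square$

To finish the proof, let $T\in\mathcal G$ be given by Lemma A.2. Using $Q_{\mathcal G}\le Q_{\mathcal T}$, Lemma A.1, (7) and $1-1/v\le\log v$,
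$$E\frac{S_T}{Q_{\mathcal T}}\le\int\psi_T(s;Q_{\mathcal G})\,ds\le6e^6\eta\,E\frac{B_T}{Q_{\mathcal G}}\le6e^6\eta\,E\log\frac{Q_{\mathcal G}}{Q_{\mathcal G\setminus\{T\}}}.$$
Start from $\mathcal G=\mathcal T$ and remove such a tree repeatedly until none is left. The function $S$ and the scales $b_T$ stay fixed throughout. The logarithms telescope, so
$$E\frac S{Q_{\mathcal T}}\le6e^6\eta\,E\log\frac{Q_{\mathcal T}}{e^{-k}S}\le12e^6\eta k\le5000k.$$
On the event $U\le\alpha$ we have $Q_{\mathcal T}/S\le U/\delta+\alpha\le2\alpha/\delta$. Markov's inequality gives
$$P(U\le\alpha)\le10^4\alpha k/\delta=10^7\alpha k^5.\qquad\square$$

### A.2 A Formula for the Weights

From here on, $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line. Let $\Lambda$ be the true density of $\boldsymbol Y$, evaluated at $\boldsymbol Y$. For a tree with $l$ leaves, put $d=n-l$ and
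$$W_T=\frac{n^{-(\kappa-1/2)l}R(T)}{\Lambda},\qquad q_T=\frac{\|\boldsymbol\epsilon\|^2-\mathrm{SSE}_T}{\sigma^2},\qquad v_T=\frac{\mathrm{SSE}_T}{\sigma^2d}.$$
The fiducial probabilities are proportional to $W_T$. With $\lambda=\sigma\sqrt{2\pi}\,n^{-\kappa}$, substitution in (1) gives
$$W_T=a_d\,\lambda^le^{q_T/2}\exp\{(d/2-1)(v_T-1-\log v_T)+v_T\}. \tag{11}$$
Here $a_d=\sigma^2e^{-1}d\,(2e/d)^{d/2}\,\Gamma\{(d-1)/2\}$, which has a positive finite limit by Stirling's formula. Also
$$v_T-1=\frac{\sqrt{2n}\,\xi_n+l-q_T}{d},\qquad \xi_n=\frac{\|\boldsymbol\epsilon\|^2/\sigma^2-n}{\sqrt{2n}}\to_dN(0,1). \tag{12}$$

By (11), every tree with $d\ge2$ satisfies
$$W_T\ge c\,\lambda^le^{q_T/2}. \tag{13}$$
For an upper bound, note that $R(T)$ is nonincreasing in $\mathrm{SSE}_T$. If $q_T\le t$, we may thus evaluate (11) and (12) with $t$ in place of $q_T$. For any $m_n=o(n)$ this gives
$$q_T\le t\quad\Longrightarrow\quad W_T\le\lambda^l\exp\{t/2+O_p(1+m_n^2/n)\}, \tag{14}$$
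uniformly over trees and thresholds with $l,|t|\le m_n$.

Finally, with $\boldsymbol g_T=\boldsymbol f-\boldsymbol H_T\boldsymbol f$,
$$\sigma^2q_T=\|\boldsymbol H_T\boldsymbol\epsilon\|^2-2\boldsymbol g_T'\boldsymbol\epsilon-\Delta_T. \tag{15}$$
For any $N$ nonrandom trees with at most $L$ leaves, chi-square tail bounds and a union bound give
$$\max_T\{\|\boldsymbol H_T\boldsymbol\epsilon\|^2+(\boldsymbol g_T'\boldsymbol\epsilon)^2/\Delta_T\}=O_p(L+\log N), \tag{16}$$
where $0/0=0$.

### A.3 Proof of Theorem 4.1

Here $\kappa=1/2$. Let $t_n=L\log n+\log N=o(n)$. By A3, (15) and (16), with probability tending to one every tree that is not true has $q_T\le-8t_n$, and hence $W_T\le e^{-3t_n}$ by (14). A true tree has $q_T\ge0$, so $W_T\ge cn^{-L}$ by (13). The trees that are not true therefore have total fiducial probability $o_p(1)$.

By A2 and (16), $l(T)+q_T=o_p(\sqrt n)$ uniformly over true trees. By (12), the last exponent in (11) is then $\xi_n^2/2+1+o_p(1)$ uniformly. Thus $r(T)/w_T\to_p1$ uniformly, where $w_T$ is the weight (3) in the forest of true trees. Also $v_T\to_p1$ uniformly, so the law of $\tilde f(\boldsymbol x)$ given $T$ is within $o_p(1)$ of $N(\hat\mu_T,\sigma^2/n_T)$ in total variation.

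It follows that
$$\Pi\{\tilde f(\boldsymbol x)\le f(\boldsymbol x)\}=F_0\{f(\boldsymbol x)\}+o_p(1).$$
Theorem 3.1 and the continuity of its bound in $\alpha$ complete the proof. $\square$

### A.4 Proof of Theorem 4.2

A tree is determined by its shape, its splitting features and its leaf sizes $n_1,\dots,n_l$. With $\mathrm{Cat}_j$ the $j$-th Catalan number, the number of trees with $l$ leaves is therefore
$$p^{l-1}\,\mathrm{Cat}_{l-1}\binom{n-1}{l-1}\le\frac{(4pn)^{l-1}}{(l-1)!}. \tag{17}$$

**Step 1: the weight of each size.** Consider the sign vectors that are constant on the leaves of some tree with $l$ leaves. By the same count, they induce at most $(8epm/l)^l$ patterns on any $m\ge l$ points. Their VC dimension is thus at most $Kl$.

For a class of sign vectors of VC dimension $V$, the expected maximal inner product with $\boldsymbol\epsilon$ is at most $K\sqrt{nV}$. This follows from Dudley's inequality and the VC covering bound (Vershynin, 2018, Chapter 8). By Gaussian concentration and a union bound over $l$, there is an event $\mathcal E$ of probability tending to one on which $\|\boldsymbol Y\|^2\le Kn$ and every tree satisfies
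$$\sum_{\text{leaves }A}\Big|\sum_{i\in A}\epsilon_i\Big|\le K\sqrt{n(l+\log n)}. \tag{18}$$

Now $E\{R(T)1_{\mathcal E}/\Lambda\}$ is the Lebesgue integral of $R(T)$ over $\mathcal E$. We integrate over the range of $\boldsymbol H_T$ and its orthogonal complement. In the range, (18) defines a set of volume
$$\frac{\{2K\sqrt{n(l+\log n)}\}^l}{l!}\prod_jn_j^{-1/2}\le\sqrt n\,\big(K\sqrt{n/l}\big)^l\prod_jn_j^{-1/2}.$$
In the complement,
$$\int_{\|z\|^2\le Kn}\|z\|^{2-d}dz=\frac{Kn\,\pi^{d/2}}{\Gamma(d/2)},\qquad \frac{\Gamma\{(d-1)/2\}}{\Gamma(d/2)}\le\sqrt\pi.$$
There are at most $(4p)^l$ choices of shape and features, and
$$\sum_{n_1+\dots+n_l=n}\prod_jn_j^{-1/2}\le e^l\Big(\sum_{m\ge1}m^{-1/2}e^{-ml/n}\Big)^l\le\big(e\sqrt{\pi n/l}\big)^l.$$
Combining these bounds gives
$$E\Big(1_{\mathcal E}\sum_{l(T)=l}W_T\Big)\le Kn^{3/2}\Big(\frac{Kn^{1-\kappa}}l\Big)^l. \tag{19}$$

**Step 2: the total weight when $\kappa=1/2$.** Put $a=4pn\lambda=4p\sigma\sqrt{2\pi n}$. Let $\mathcal R$ consist of the refinements of $T_0$ in which each leaf of $T_0$ with $m$ points is divided into $\lfloor\sqrt e\,am/n\rfloor$ leaves. All these trees have $\Delta_T=0$ and the same number $l=\sqrt e\,a+O(1)$ of leaves. By the exact count in (17) and Stirling's formula,
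$$\log(|\mathcal R|\lambda^l)=l/2+O(\log n). \tag{20}$$

Call a node whose two children are leaves a *cherry*. For a cherry with $m$ points, pair the split position $j$ with $j+\lfloor m/2\rfloor$, for $1\le j\le m-1-\lfloor m/2\rfloor$. At most one position is left unpaired.

Let $Z$ be the standardized difference of the mean errors in the two leaves of the cherry. The split contributes the additive term $Z^2$ to $q_T$. Let $Z'$ be the same quantity at the paired position. For positions $j<j'$ the squared correlation is $j(m-j')/\{j'(m-j)\}$, which is at most $1/4$ for a pair. Therefore
$$E\log\cosh\frac{Z^2-Z'^2}4\ge\gamma:=E\log\cosh\frac{\sqrt3\,\zeta\zeta'}4>0,$$
where $\zeta$ and $\zeta'$ are independent standard normal variables.

Exchanging paired positions at any set of cherries divides $\mathcal R$ into equivalence classes. Average $e^{q_T/2}$ exactly within each class, using
$$\tfrac12(e^u+e^v)=e^{(u+v)/2}\cosh\{(u-v)/2\},$$
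and apply Jensen's inequality across classes. This gives
$$\log\Big(\frac1{|\mathcal R|}\sum_{T\in\mathcal R}e^{q_T/2}\Big)\ge\frac1{|\mathcal R|}\sum_{T\in\mathcal R}\Big\{\frac{q_T}2+\sum_{\text{paired cherries}}\log\cosh\frac{Z^2-Z'^2}4\Big\}. \tag{21}$$
For fixed $T$ we have $q_T\sim\chi_l^2$, and different cherries use disjoint observations. The term in braces thus has variance $O(l)$, and so does its average over $\mathcal R$.

A uniformly chosen shape with $j\ge2$ leaves has on average $(j-1)\mathrm{Cat}_{j-2}/\mathrm{Cat}_{j-1}\ge j/4$ cherries, as one sees by collapsing a marked cherry. In a uniform member of $\mathcal R$, the leaf sizes within each leaf of $T_0$ form a uniform composition, independent of the shape. A given cherry has size tending to infinity in probability and a uniform split position, so it is paired with probability $1-o(1)$.

The right side of (21) is therefore at least $l/2+\gamma l/4-o_p(\sqrt n)$. By (13) and (20),
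$$\log\sum_TW_T\ge\sqrt e\,a\,(1+\gamma/4)-o_p(\sqrt n). \tag{22}$$

**Step 3: proof of (a).** Compare (19) with (22) using Markov's inequality. For $c_1$ small and $c_2$ large, the sizes outside $[c_1\sqrt n,c_2\sqrt n]$ have fiducial probability $o_p(1)$.

Next consider the trees with $l(T)\le c_2\sqrt n$ and $q_T\le l(T)+\gamma a/2$. By (14) and (17), the sum of their $W_T$ is at most
$$\exp\{\sqrt e\,a+\gamma a/4+O_p(1)\}.$$
This is negligible by (22), since $\sqrt e>1$. Hence $\Pi\{q_T-l(T)>\gamma a/2\}\to_p1$.

By (2), (12) and the normal approximation to $\chi_d^2$,
$$\Pi(\tilde\sigma\ge\sigma)=\sum_Tr(T)\,\Phi\Big(\xi_n-\frac{q_T-l(T)}{\sqrt{2n}}\Big)+o_p(1). \tag{23}$$
The right side is at most $\Phi(\xi_n-c_0p\sigma)+o_p(1)$, with $c_0=2\sqrt\pi\,\gamma$. Since $\bar\sigma<\sigma$ exactly when $\Pi(\tilde\sigma\ge\sigma)<\alpha$, (5) follows.

**Step 4: proof of (b).** Choose $\max(1-\kappa,0)<\theta<\theta'<1/2$. By (13), $W_{T_0}\ge n^{-K}$. By (19), the trees with more than $n^\theta$ leaves have fiducial probability $o_p(1)$, so (23) again holds.

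At most $\exp(Kn^\theta\log n)$ trees remain. By (15) and (16), their largest $q_T$ is $O_p(n^\theta\log n)$. By (14), those with $q_T\le-n^{\theta'}$ have negligible total weight. Hence (23) reduces to $\Pi(\tilde\sigma\ge\sigma)=\Phi(\xi_n)+o_p(1)$, which is asymptotically uniform on $(0,1)$. $\square$
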